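\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\var}{Var}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\langle#1\rangle}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{The critical number of walkers in FCIQMC for the Hubbard model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine the height of the annihilation plateau, including its leading constant, for the two-dimensional Hubbard model in momentum space. We let the number $n$ of lattice sites tend to infinity at any fixed repulsion and at positive density up to half filling. The number of electrons of each spin is coprime to $n$, and the time step is of order $1/n$. For full configuration interaction quantum Monte Carlo (FCIQMC) with independent spawning, the critical population $M_c$ is of order $N\log N$, where $N$ is the dimension of the matrix. If a population control with bounded multipliers keeps fewer than $(1-\varepsilon)M_c$ walkers, then from any nonzero start the iterate becomes almost orthogonal to the ground state after polynomially many steps. Conversely, $(1+o(1))M_c$ walkers give the ground energy to any inverse polynomial accuracy. For fast randomized iteration with a fixed threshold, a fixed shift and a small random perturbation of the start, we find the plateau as well. It is of order $N/\log N$.
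\end{abstract}

\maketitle

\section{Introduction}

Full configuration interaction quantum Monte Carlo (FCIQMC) \cite{BTA} and fast randomized iteration (FRI) \cite{LimWeare} compute the ground energy $E_0$ of a Hamiltonian $H\in\mathbb{R}^{N\times N}$ by an inexact power iteration
\begin{equation}\label{eq:iter}
 v_t=Av_{t-1}+\xi_t,\qquad A=I-\delta(H-E).
\end{equation}
Here $\delta$ is the time step, $E$ is the shift, and the error $\xi_t$ has mean zero. Lu and Wang \cite{LuWang} proved that both methods converge in $T$ steps if the population is large enough. Their bound contains the factor $(\norm{A}_1/\norm{A}_2)^{2T}$, which is exponential in $T$.

Computations suggest a threshold that does not depend on $T$. The population of FCIQMC stalls at a level called the annihilation plateau, and the method gives correct results only above that level \cite{BTA,SBF}. The plateau therefore decides whether the method saves memory over ordinary power iteration. Spencer, Blunt and Foulkes \cite{SBF} asked how many walkers are required, and what goes wrong when there are too few.

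The goal of this work is to answer both questions for the Hubbard model in momentum space, which is the main test problem of \cite{SBF} and of \cite{LuWang}. Put $a=\tr A/N$. We show that the plateau is asymptotically
\begin{equation}\label{eq:law}
 M_*=\frac2\pi\,\frac{\sum_{j\ne l}|A_{jl}|}{1-a^2}\quad\text{for FCIQMC},
 \qquad
 M_*=\frac2\pi\,\frac{\sum_{j\ne l}A_{jl}^2}{(1-a)^2}\quad\text{for FRI}.
\end{equation}
Let $M_c$ be the value at $E=E_0$. For every fixed repulsion $U>0$, it is of order $N\log N$ for FCIQMC and $N/\log N$ for FRI. For both methods, a population of $(1+o(1))M_c$ suffices to compute $E_0$. For FCIQMC we also prove that $(1-\varepsilon)M_c$ does not suffice for stable iteration, for any nonzero start and any population control by bounded multipliers. In this sense FCIQMC needs \emph{more walkers than there are determinants} on large lattices, however weak the interaction. The precise statement is Theorem~\ref{thm:hubbard}.

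These results have the following restrictions. The lattice has $n=L^2$ sites with $L$ even. There are $k$ electrons of each spin, with $k/n$ bounded below, $k\le n/2$ and $\gcd(k,n)=1$, and we work in the momentum sector of the ground state. The time step is $\delta_0/n$, where $\delta_0$ is any sufficiently small constant. In FCIQMC, each walker spawns to each connected determinant independently; we do not treat the version with one attempt per walker. In FRI, we use independent Bernoulli compression with a fixed threshold. The lower bound for FRI is proved only for a fixed shift and a start with a small random perturbation.

The reason for \eqref{eq:law} is that $A$ acts on fresh noise almost as the scalar $a$. Suppose that FCIQMC has $x$ walkers per determinant, and that a column of $A$ has off-diagonal $1$-norm $\kappa$. One step adds variance $\kappa x$ to each entry. The entries then become Gaussian with variance $\kappa x/(1-a^2)$, and their mean modulus must equal $x$. The work is to justify this for a deterministic matrix over long times, and to show that the noise invades the whole space from any start.

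Earlier descriptions of the plateau are heuristic or numerical. Spencer, Blunt and Foulkes \cite{SBF} used rate equations with an unspecified annihilation constant, and observed a plateau comparable to $N$ on $18$ sites. The dependence on the representation and on system size was studied in \cite{KSCF,SSS}. On the rigorous side, Weare and Webber \cite{WW} obtained dimension-independent bounds for randomly sparsified linear solvers under $1$-norm contractivity. Haj{\l}asz, Musco, Weare and Webber \cite{HMWW} and Chandra, Wang and Zhang \cite{CWZ} obtained such bounds for the truncated power method when the eigenvector is compressible. Truncation and the initiator rule \cite{CBA} are biased, and our lower bounds do not apply to them. Our proofs use Lindeberg's replacement method, in a one-sided form similar to Hajek's comparison of diffusions \cite{Hajek}, and the canonical path method \cite{DS}.

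Section~\ref{sec:general} analyzes a general inexact power iteration with independent errors. Section~\ref{sec:alg} applies the analysis to FCIQMC and FRI. Section~\ref{sec:hubbard} treats the Hubbard model.

\section{General analysis of the plateau}\label{sec:general}

We consider real symmetric matrices $A\in\mathbb{R}^{N\times N}$ depending on a parameter $n\to\infty$. Let $\lambda_1$ be the largest eigenvalue and $u_1$ a fixed unit eigenvector for it. Write $A=D+A_o$, where $D$ is the diagonal part. We call the indices \emph{sites}, and call $j,l$ \emph{neighbors} if $A_o(j,l)\ne0$. Let $d_j$ be the degree of $j$, let $d$ be the mean degree, and put $\chi_j=d_j/d$. Let $(Pz)(j)$ be the average of $z$ over the neighbors of $j$, and set
\[
 \av{z}=\frac1N\sum_j\chi_jz(j),\qquad\text{so that}\quad \av{Pz}=\av{z}.
\]
Functions, products and inequalities of vectors are taken entrywise. The letters $c,C$ denote positive constants independent of $n$.

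\begin{assumption}\label{as:A}
The matrix $A$, with $a=\tr A/N$, satisfies the following.
\begin{enumerate}[a)]
\item We have $\log N\asymp n$ and $\frac12I\preceq A\preceq(1+C/n)I$. The nonzero entries of $A_o$ have a common modulus $w\asymp n^{-2}$. Moreover, $\norm{A_o^2e_l}_2\le C/n$ for all $l$, and $|D_j-D_l|\le C/n$ for neighbors $j,l$.
\item We have $d_j\asymp n^3$ for all $j$, and distinct sites have at most $Cn$ common neighbors. The spectral gap of $P^2$ is at least $\gamma=n^{-C}$. For each site $j$ there are sets $L_0=\{j\},L_1,\dots$ such that, for each fixed $r$ and large $n$, every site of $L_r$ has at least $cn^3$ neighbors in $L_{r+1}$, and every site of $L_{r+1}$ has at most $C_r$ neighbors in $L_r$.
\item The set $G=\{j:|D_j-a|\le n^{-1/4},\ |\chi_j-1|\le n^{-1/4}\}$ omits at most $e^{-c\sqrt n}N$ sites. The principal submatrix $A_{GG}$ has norm at most $1-c$.
\end{enumerate}
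\end{assumption}

No assumption is made on the eigenvalue gap of $A$. Part c) says that the leading eigenvalue cannot be attained on typical sites alone, and it gives $\frac12\le a\le1-c$. We put
\[
 \kappa_1=wd\asymp n,\quad \kappa_2=w^2d\asymp n^{-1},\quad
 B=e^{\log^2n},\quad b=\lceil\log^3n\rceil,\quad T_0=\lceil n^2/\gamma\rceil .
\]

Fix a horizon $T=n^p$, where $p$ is an arbitrary positive integer. A quantity is \emph{negligible} if it decays faster than every power of $n$. All estimates are uniform in $t\le T$. Unless a probability is given, they hold outside an event of negligible probability; we only take unions of polynomially many such events. We write $z\lesssim z'$ if $\av{(z-z')_+}=o(1)$, and $z\approx z'$ if $\av{|z-z'|}=o(1)$.

The iteration \eqref{eq:iter} starts from $v_0=x+\xi_0$, where $x\in\mathbb{Z}^N$ and $\norm{x}_2^2\le N/B$. Let $\mathcal F_t$ be the history up to time $t$, with $x$ known at time $-1$, and let $\EE_t$ be the conditional expectation. Define
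\[
 \tau=\min\{t:\norm{v_t}_2^2\ge BN\}.
\]
We observe the iterate through one of the two matrices $W=I/\kappa_1$ and $W=A_o/\kappa_2$. The nonzero entries of both have modulus $1/\kappa_1$. Set
\[
 f_t=Wv_t,\quad g_t=P|f_t|,\quad \zeta_t=W\xi_t,\quad
 \sigma_t^2=\EE_{t-1}\xi_t^2,\quad S_t=\EE_{t-1}\zeta_t^2 .
\]

\begin{assumption}\label{as:err}
The error satisfies the following.
\begin{enumerate}[a)]
\item \emph{Independence.} Given $\mathcal F_{t-1}$, the entries of $\xi_t$ are independent. Each is a sum of independent centered variables bounded by $1$. Also $\sigma_0^2\le n^{-3}$ and $\sigma_{t+1}^2\le C(1+|v_t|+nP|v_t|)$.
\item \emph{Feedback.} There are numbers $\beta_0=1$ and $0\le\beta_r\le a^r$ with this property. For each fixed $K$, if $t\le\tau$ and $\av{S_s}\le K$ for all $s\le t$, then $S_{t+1}\approx\sum_{r=0}^t\beta_rg_{t-r}$.
\item \emph{Nondegeneracy.} There is a constant $c_1>0$ such that, with probability $1-o(1)$, we have $S_t\gtrsim c_1$ for $T_0/2\le t\le\tau$.
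\end{enumerate}
\end{assumption}

Part b) describes how the present iterate generates new noise. Part c) excludes the state without noise. We will prove both for the two algorithms. The first theorem locates the plateau.

\begin{theorem}\label{thm:plateau}
Let $\beta=\sum_{r\ge0}\beta_r$ and $g_*=2\beta/(\pi(1-a^2))$. Under Assumptions \ref{as:A}, \ref{as:err}a and \ref{as:err}b, we have $\av{S_t}\le C$ and $g_t\lesssim g_*$ for $t\le\min(\tau,T)$. If Assumption~\ref{as:err}c also holds, then with probability $1-o(1)$ we have $g_t\approx g_*$ for $3T_0/4\le t\le\min(\tau,T)$.
\end{theorem}

The second shows that the leading eigenvectors have emerged by time $\tau$.

\begin{theorem}\label{thm:conv}
Suppose Assumptions \ref{as:A} and \ref{as:err}a hold. Let $\Pi$ project onto the eigenvectors of $A$ with eigenvalue at most $1$.
\begin{enumerate}[a)]
\item If $\tau\le T$, then $\norm{\Pi v_\tau}_2/\norm{v_\tau}_2$ is negligible. In particular, $\tau>T$ if $\lambda_1\le1$.
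\item Let $\xi_0=0$ and $R=\lceil B\rceil$. Let $x$ vanish on $G$ and have independent entries, uniform on $\{-R,\dots,R\}$, off $G$. If $\lambda_1\ge1+n^2/T$, then $\tau\le T$.
\end{enumerate}
\end{theorem}

Before the proofs we recall two facts. If $F$ is $L_j$-Lipschitz in the $j$-th of the independent variables $X_j$, the Efron--Stein inequality \cite{BLM} gives
\begin{equation}\label{eq:ES}
 \var F\le\sum_jL_j^2\var X_j .
\end{equation}
Next, let $\mathcal N$ be standard normal. Let $X$ be a sum of independent centered variables bounded by $\eta$, with total variance $\sigma^2$. The $L^1$ Berry--Esseen bound \cite{CGS} gives, for $1$-Lipschitz $F$,
\begin{equation}\label{eq:CLT}
 |\EE F(X)-\EE F(\sigma\mathcal N)|\le C\eta .
\end{equation}

\begin{lemma}\label{lem:basic}
Suppose Assumptions \ref{as:A} and \ref{as:err}a hold, and fix $K$.
\begin{enumerate}[a)]
\item Let $\Psi$ be an $\mathcal F_{t-1}$-measurable function with $|\Psi(z)-\Psi(z')|\le e^{\sqrt n}\av{|z-z'|}$. If $\av{\sigma_t^2}\le e^{\sqrt n}$, then $|\Psi(\xi_t)-\EE_{t-1}\Psi(\xi_t)|\le N^{-1/4}$.
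\item If $\av{S_t}\le K$, then $\av{|\zeta_t|}\le C$ and $\av{|WA^r\xi_t-a^r\zeta_t|}\le n^{-1/5}$ for $0\le r<b$.
\item If $t\le\tau$, then $\norm{\xi_t}_2^2\le B^{2/3}N$ and $\norm{v_t}_2^2\le CBN$. Moreover,
\begin{equation}\label{eq:window}
 v_t=\sum_{r=0}^{\min(t,b-1)}A^r\xi_{t-r}+z_t,\qquad\av{|z_t|}\text{ negligible}.
\end{equation}
\item If $t\le\tau$ and $\av{S_s}\le K$ for $s\le t$, then $f_t\approx\sum_{r=0}^{\min(t,b-1)}a^r\zeta_{t-r}$ and $\av{|f_t|}\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) By \eqref{eq:ES}, the conditional variance is at most $Ce^{3\sqrt n}/N$. Apply Chebyshev's inequality.

b) Note that $\norm{A}_2^b\le2$. Fix $l$ and put $y=A_oe_l=(A-D_l)e_l$. Then $\norm{y}_2\asymp n^{-1/2}$, and
\[
 A^re_l-D_l^re_l=\sum_{i<r}D_l^{r-1-i}A^iy .
\]
The norm of this vector is at most $Crn^{-1/2}$. Assumption~\ref{as:A}a gives $\norm{(A-D_l)y}_2\le C/n$. Hence $\norm{A^iy-D_l^iy}_2\le Ci/n$, and so $\norm{A_oA^iy}_2\le C(i+1)/n$. Also $\norm{(D^r-D_l^r)y}_2\le Cr/n$. For both choices of $W$, it follows that
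\[
 \norm{(WA^r-D^rW)e_l}_2\le Cr^2n^{-1/2}\norm{We_l}_2 .
\]
By independence, $\sum_jS_t(j)=\sum_l\sigma_t^2(l)\norm{We_l}_2^2$. Therefore $\EE_{t-1}\av{|(WA^r-D^rW)\xi_t|}\le Cr^2n^{-1/2}$. Cauchy--Schwarz and Assumption~\ref{as:A}c give $\EE_{t-1}\av{|(D^r-a^r)\zeta_t|}\le Crn^{-1/4}$, and $\EE_{t-1}\av{|\zeta_t|}\le\sqrt K$. Part a) applies because $\norm{WA^r}_1\le(Cn)^{b+2}$.

c) For $t\le\tau$ we have $\av{\sigma_t^2}\le Cn\sqrt B$. Markov's inequality gives the first bound, and the second follows. If $t<b$, then $z_t=A^tx$, whose norm is at most $2\sqrt{N/B}$. Otherwise $z_t=A^bv_{t-b}$. At a site whose ball of radius $b$ lies in $G$, we may replace $A^b$ by $A_{GG}^b$. The other sites form a fraction at most $(Cn^3)^be^{-c\sqrt n}$. Cauchy--Schwarz on each of the two sets gives $\av{|z_t|}\le Ce^{-cb}\sqrt B$.

d) Combine b) and c).
\end{proof}

The next lemma compares the local average of a martingale with a Gaussian mean. It needs only one-sided information about the variances.

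\begin{lemma}\label{lem:compare}
Suppose Assumptions \ref{as:A} and \ref{as:err}a hold, fix $K$, and let $t_0<t\le t_0+b$. Let
\[
 Y=z+\sum_{s=t_0+1}^t\alpha_s\zeta_s ,
\]
where $z$ is $\mathcal F_{t_0}$-measurable and the scalars $\alpha_s\in(0,K]$ are $\mathcal F_{s-1}$-measurable. Suppose $\av{S_s}\le K$ for $t_0<s\le t$. For numbers $x_s>0$, put $V_s=\sum_{r=s+1}^t\alpha_r^2x_r$ and $V=V_{t_0}$. Then, simultaneously for all such numbers with $V\le K$,
\begin{align}
 \bigl\langle(\sqrt{2V/\pi}-P|Y|)_+\bigr\rangle&\le\sum_s\alpha_s\av{(x_s-S_s)_+}^{1/2}+o(1),\label{eq:lower}\\
 \bigl\langle(P|Y|-\sqrt{2V/\pi})_+\bigr\rangle&\le\sum_s\frac{\alpha_s^2\av{(S_s-x_s)_+}}{\sqrt{2\pi V_{s-1}}}+o(1)\qquad\text{if }z=0.\label{eq:upper}
\end{align}
\end{lemma}

\begin{proof}
Let $\varphi_\nu(y)=\EE|y+\sqrt\nu\,\mathcal N|$. This function is $1$-Lipschitz in $y$, and
\begin{equation}\label{eq:phi}
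 \varphi_\nu\ge\varphi_\nu(0)=\sqrt{2\nu/\pi},\qquad
 0\le\partial_\nu\varphi_\nu\le(2\pi\nu)^{-1/2},\qquad
 |\varphi_\nu-\varphi_{\nu'}|\le|\nu-\nu'|^{1/2}.
\end{equation}
Let $Y_s$ be the partial sum up to time $s$. We claim that for all $\nu\in[0,K]$,
\begin{equation}\label{eq:step}
 \bigl\langle|P\varphi_\nu(Y_s)-P\varphi_{\nu+\alpha_s^2S_s}(Y_{s-1})|\bigr\rangle\le n^{-1/5}.
\end{equation}
By \eqref{eq:CLT}, the conditional mean of $\varphi_\nu(Y_s)$ is $\varphi_{\nu+\alpha_s^2S_s}(Y_{s-1})+O(1/n)$ at every site.

To bound the fluctuation, note that the rows and columns of $P$ have squared norm $O(n^{-3})$. The entries of $P^2$ are $O(n^{-3})$ on the diagonal and $O(n^{-5})$ elsewhere, so its rows and columns have squared norm $O(n^{-5})$. Thus
\begin{equation}\label{eq:PW}
 \text{the rows and columns of }P|A_o|/\kappa_2\text{ have squared norm }O(1/n).
\end{equation}
For both choices of $W$, we obtain $\norm{P|W|e_l}_2^2\le Cn^{-2}\norm{We_l}_2^2$. By \eqref{eq:ES}, the conditional variances of the entries of $P\varphi_\nu(Y_s)$ have average $O(n^{-2})$. The left side of \eqref{eq:step} therefore has conditional mean $O(1/n)$. Apply Lemma~\ref{lem:basic}a on a grid of values of $\nu$ with mesh $1/n$, and use \eqref{eq:phi} between grid points. This proves \eqref{eq:step}.

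Since $bn^{-1/5}=o(1)$, telescoping the vectors $P\varphi_{V_s}(Y_s)$ gives
\[
 P|Y|\approx P\varphi_V(z)+\sum_sP\bigl[\varphi_{V_s+\alpha_s^2S_s}(Y_{s-1})-\varphi_{V_s+\alpha_s^2x_s}(Y_{s-1})\bigr].
\]
By \eqref{eq:phi}, each bracket lies between $-\alpha_s(x_s-S_s)_+^{1/2}$ and $\alpha_s^2(S_s-x_s)_+/\sqrt{2\pi V_{s-1}}$. Averaging gives both claims.
\end{proof}

Lemmas \ref{lem:basic}a, \ref{lem:basic}b and \ref{lem:compare} use only the conditional law of the errors. They use neither the recursion \eqref{eq:iter} nor the bound on $x$.

\begin{proof}[Proof of Theorem~\ref{thm:plateau}]
Put $\Sigma_r=\sum_{i\le r}a^{2i}$, $\Sigma=(1-a^2)^{-1}$ and $S_*=\beta g_*=2\beta^2\Sigma/\pi$. Then $\sqrt{2S_*\Sigma/\pi}=g_*$.

Fix $\varepsilon\in(0,1)$. We prove by induction that $\av{(S_s-S_*)_+}\le\varepsilon$. This holds for $s=0$, since $S_0=O(n^{-2})$. Suppose it holds for $s\le t$, where $t\le\tau$. Use Lemma~\ref{lem:basic}d and \eqref{eq:upper} with $\alpha_s=a^{t-s}$ and $x_s=S_*$. Since
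\[
 \sum_{r\ge0}\frac{a^{2r}}{\sqrt{\Sigma_r}}\le1+\int_1^\Sigma\frac{dy}{\sqrt y}=2\sqrt\Sigma-1,
 \qquad\sqrt{2\pi S_*}=2\beta\sqrt\Sigma,
\]
we get
\[
 \av{(g_t-g_*)_+}\le\frac\varepsilon\beta\Bigl(1-\frac1{2\sqrt\Sigma}\Bigr)+o(1).
\]
The same holds at all earlier times. Assumption~\ref{as:err}b now gives $\av{(S_{t+1}-S_*)_+}\le(1-c)\varepsilon+o(1)\le\varepsilon$. This completes the induction and proves the upper bound.

For the lower bound, suppose that $S_s\gtrsim y$ for $t_1\le s\le\tau$, where $0<y\le S_*$. By \eqref{eq:lower} with $x_s=y$, we have $g_t\gtrsim\sqrt{2y\Sigma/\pi}=\sqrt{yS_*}/\beta$ for $t_1+b\le t\le\tau$. Assumption~\ref{as:err}b then gives $S_t\gtrsim\sqrt{yS_*}$ for $t_1+3b\le t\le\tau$. Start with $y=\min(c_1,S_*)$ and $t_1=T_0/2$. A fixed number of repetitions brings $y$ within any prescribed distance of $S_*$, and takes $O(b)$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
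a) By Lemma~\ref{lem:basic}c, $\norm{\Pi v_\tau}_2\le\norm{x}_2+(T+1)B^{1/3}\sqrt N$. On the other hand, $\norm{v_\tau}_2\ge\sqrt{BN}$.

b) Assumption~\ref{as:A}c shows that $\norm{x}_2^2\le N/B$. The eigenvalue equation on $G$ gives $c\norm{u_1|_G}_2\le2\norm{u_1|_{G^c}}_2$, so $\norm{u_1|_{G^c}}_2\ge c$. It follows that
\[
 \PP(|u_1^\top x|\le R^{3/4})\le CR^{-1/8}.
\]
Indeed, if some entry of $u_1|_{G^c}$ has modulus at least $R^{-1/8}$, condition on the other entries of $x$. If there is no such entry, use the Berry--Esseen theorem.

Let $\nu_t=\max_j(\EE v_t(j)^2)^{1/2}$. For every unit vector $z$, orthogonality of the errors gives
\[
 \EE\bigl(z^\top(v_t-A^tx)\bigr)^2\le Cn\sum_{s=1}^t\lambda_1^{2(t-s)}(1+\nu_{s-1}),
 \qquad \EE(z^\top A^tx)^2\le R^2\lambda_1^{2t}.
\]
Since $R$ is superpolynomial, induction yields $\nu_t\le2R\lambda_1^t$ for $t\le T$. The first expectation is then at most $CnTR\lambda_1^{2t}$. Taking $z=u_1$ and applying Chebyshev's inequality, we get
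\[
 |u_1^\top v_T|\ge\tfrac12R^{3/4}\lambda_1^T\ge e^{n^2/2}>\sqrt{BN}.\qedhere
\]
\end{proof}

\section{Algorithms}\label{sec:alg}

Throughout this section, $A$ satisfies Assumption~\ref{as:A}. We will use the following lower bound. Let $X$ and $\sigma$ be as in \eqref{eq:CLT}, with $\eta=1/\kappa_1$. For $z\in\mathbb{R}$ and $1\le u\le\kappa_1$,
\begin{equation}\label{eq:anti}
 \EE\min(1,|z+X|)\ge\frac{1-|\EE e^{iuX}|}{2u}\ge\frac{1-e^{-u^2\sigma^2/4}}{2u}.
\end{equation}
The first inequality follows from $|1-e^{iuy}|\le2u\min(1,|y|)$. For the second, symmetrize each summand and use $\cos y\le1-y^2/4$ for $|y|\le2$.

\subsection{Full configuration interaction quantum Monte Carlo}

\subsubsection{Algorithm description}
The vector $v_t\in\mathbb{Z}^N$ represents $M_t=\norm{v_t}_1$ signed walkers, and $v_0=x$. In one step, all the following choices are independent. A walker at $l$ sends a child to each neighbor $j$ with probability $|A_{jl}|$. The sign of the child is the sign of the parent times $\sgn A_{jl}$. The parent is then replaced by $\lfloor D_l\rfloor$ or $\lfloor D_l\rfloor+1$ copies, with mean $D_l$. Finally, walkers of opposite sign on the same site cancel.

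By a \emph{population control} we mean a rule that uses $\mu_tA$ in place of $A$ to produce $v_{t+1}$. The multiplier $\mu_t\in[\mu_-,\mu_+]$ may be any function of the history. Here $0<\mu_-\le\mu_+$ are arbitrary constants. Unless a control is mentioned, $\mu_t=1$.

\subsubsection{Convergence analysis}
Take $W=I/\kappa_1$. Assumption~\ref{as:err}a holds, and adding the Bernoulli variances gives
\begin{equation}\label{eq:SQMC}
 S_{t+1}=\mu_t(1-\mu_tw)\chi g_t+r_t,\qquad0\le r_t\le\frac{|f_t|}{4\kappa_1}.
\end{equation}
Suppose $\mu_t=1$, $t\le\tau$ and $\av{S_s}\le K$ for $s\le t$. Then $\av{|f_t|}\le C$ and $\av{f_t^2}\le CB$. By Cauchy--Schwarz, $|f_t|$ and $g_t$ have negligible mass off $G$, so we may replace $\chi$ by $1$. Hence Assumption~\ref{as:err}b holds with $\beta_r=0$ for $r\ge1$, and
\begin{equation}\label{eq:MQMC}
 M_t=\kappa_1N\bigl(\av{g_t}+o(1)\bigr).
\end{equation}
Assumption~\ref{as:err}c follows from the next proposition, which needs no bound on the iterate.

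\begin{prop}\label{prop:spread}
There is $c_1>0$ such that, for every nonzero $v_0\in\mathbb{Z}^N$ and every population control, with probability $1-o(1)$ we have $S_t\gtrsim c_1$ for $T_0/2\le t\le T$.
\end{prop}

\begin{proof}
\emph{Step 1: initial growth.} Take the sets $L_r$ around an initially occupied site. Let $F_r$ be the occupied part of $L_r$ at time $r$. At least $c_rn^3|F_r|$ sites of $L_{r+1}$ have a neighbor in $F_r$. Each is occupied at time $r+1$ with probability at least $\mu_-w$. To see this, condition on all choices except one spawning choice; at most one of its two outcomes leaves the site empty. These events are independent, so Chernoff's bound gives $|F_{r+1}|\ge c'_rn|F_r|$. After a bounded number of steps, at least $n^2\gamma^{-3}$ sites are occupied. We restart the clock at that time.

\emph{Step 2: a drift inequality.} For a small constant $\vartheta\in(0,1)$, define
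\[
 \bar f_t=\min(1,|f_t|),\qquad X_t=\min(1,P\bar f_t/\vartheta),\qquad Z_t=\av{X_t}.
\]
By \eqref{eq:SQMC}, there is $c_0>0$, independent of $\vartheta$, with
\begin{equation}\label{eq:reproduce}
 S_{t+1}\ge c_0P\bar f_t\ge c_0\vartheta X_t .
\end{equation}
Apply \eqref{eq:anti} with $u=\vartheta^{-1/2}$. If $\vartheta$ is small enough, then $\EE_t\bar f_{t+1}\ge c\sqrt\vartheta X_t\ge8\vartheta X_t$. So $Y=P\bar f_{t+1}/\vartheta$ satisfies $\EE_tY\ge8PX_t$.

Each entry of $Y$ is an average of at least $cn^3$ independent variables in $[0,1/\vartheta]$. It deviates from its conditional mean by $1$ or more with probability at most $\epsilon_n=2e^{-cn^3}$. Where $\EE_tY\ge2$, this gives $\EE_tX_{t+1}\ge1-\epsilon_n$. Elsewhere we use $\min(1,Y)\ge Y/3$ on $\{Y\le3\}$. In both cases,
\[
 \EE_tX_{t+1}\ge\min(1,2PX_t)-C\epsilon_n\ge2PX_t-(PX_t)^2-C\epsilon_n .
\]
The gap of $P^2$ gives $\av{(PX_t)^2}\le Z_t^2+(1-\gamma)(Z_t-Z_t^2)$. Thus
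\begin{equation}\label{eq:drift}
 \EE_tZ_{t+1}\ge Z_t+\gamma Z_t(1-Z_t)-C\epsilon_n .
\end{equation}

\emph{Step 3: growth to full density.} We have $Z_t\ge\av{\bar f_t}$. In particular $NZ_0\ge cn\gamma^{-3}$, which is far larger than $N\epsilon_n/\gamma$. Applying \eqref{eq:ES} to the independent entries of $\bar f_{t+1}$ gives
\[
 \var(Z_{t+1}\mid\mathcal F_t)\le\frac CN\EE_t\av{\bar f_{t+1}}\le\frac CN\EE_tZ_{t+1}.
\]
So while $Z_0\le Z_t\le\frac12$, we have $Z_{t+1}\ge(1+\gamma/4)Z_t$ except with probability $C/(\gamma^2NZ_t)$. These probabilities sum to at most $C/(\gamma^3NZ_0)=O(1/n)$. Hence $Z_t$ reaches $\frac12$ in $O(n/\gamma)$ steps.

From then on, \eqref{eq:drift} and Lemma~\ref{lem:basic}a or the variance bound give $1-Z_{t+1}\le(1-\gamma/2)(1-Z_t)$, up to a negligible term. After $n/\gamma$ further steps, $1-Z_t$ is negligible and stays so. The claim follows from \eqref{eq:reproduce}.
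\end{proof}

Theorem~\ref{thm:plateau} and \eqref{eq:MQMC} give the plateau $\kappa_1Ng_*$, which is the first formula in \eqref{eq:law}. We now show that no population control avoids it.

\begin{theorem}\label{thm:control}
Suppose Assumption~\ref{as:A} holds with $\lambda_1=1$. Fix $\varepsilon\in(0,1)$ and $\mu_\pm$, and let $T\ge2T_0$. There is a constant $\ell$ with the following property. Run FCIQMC from any nonzero $v_0\in\mathbb{Z}^N$ with any population control. With probability $1-o(1)$, either $M_t>(1-\varepsilon)M_*$ for some $t\in[T_0,T]$, or both of the following hold.
\begin{enumerate}[a)]
\item Every $\ell$ consecutive multipliers with indices in $(T_0,T)$ have product at most $\frac12$.
\item We have $|u_1^\top v_t|\le N^{-1/10}\norm{v_t}_2$ for all $2T_0\le t\le T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose $M_t\le(1-\varepsilon)M_*$ on $[T_0,T]$. By \eqref{eq:SQMC}, $\av{S_t}\le C$ for $T_0<t\le T$.

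a) Fix $t_0\ge T_0$. Set $Q_{t_0+1}=x_{t_0+1}=c_1$, and define
\[
 x_{s+1}=\mu_s\sqrt{2Q_s/\pi},\qquad Q_{s+1}=\mu_s^2a^2Q_s+x_{s+1}.
\]
We claim that $S_t\gtrsim x_t$ and $g_t\gtrsim\sqrt{2Q_t/\pi}$ for $t_0<t\le t_0+\ell+1\le T$. Proposition~\ref{prop:spread} gives the first bound at $t=t_0+1$. Put $\Gamma_s=\mu_{t_0}\cdots\mu_{s-1}$. By Lemma~\ref{lem:basic}b,
\[
 f_t/\Gamma_t\approx WA^{t-t_0}v_{t_0}+\sum_{s=t_0+1}^t\frac{a^{t-s}}{\Gamma_s}\zeta_s .
\]
If $S_s\gtrsim x_s$ for $s\le t$, then \eqref{eq:lower} applies with $V=Q_t/\Gamma_t^2$ and gives the bound on $g_t$. Then \eqref{eq:SQMC} gives $S_{t+1}\gtrsim x_{t+1}$, and the claim follows by induction.

Let $G'$ be the set of sites with all neighbors in $G$. It omits a negligible fraction of the sites, so
\[
 \sqrt{2Q_t/\pi}-o(1)\le\av{g_t1_{G'}}\le\av{|f_t|1_G}\le(1+o(1))\frac{M_t}{\kappa_1N}.
\]
Hence $\sqrt{2Q_t/\pi}\le(1-\varepsilon/2)g_*$, where $g_*=2/(\pi(1-a^2))$. The weighted inequality of arithmetic and geometric means gives
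\[
 \frac{Q_{t+1}}{Q_t}\ge a^2\mu_t^2+(1-a^2)\frac{\mu_t}{1-\varepsilon/2}
 \ge\mu_t^{1+a^2}(1-\varepsilon/2)^{-(1-a^2)}.
\]
Multiply over $t_0<t\le t_0+\ell$. The left side is at most $\pi g_*^2/(2c_1)$, which does not depend on $\ell$. A large constant $\ell$ therefore gives a).

b) By Markov's inequality, $\norm{\xi_t}_2\le N^{0.55}$ for $T_0<t\le T$. Also $\norm{v_{T_0}}_2\le CnN$. By a), the propagator contracts geometrically, so $\norm{v_t}_2\le N^{0.6}$ for $t\ge3T_0/2$. At these times,
\[
 \var(u_1^\top\xi_{t+1}\mid\mathcal F_t)\le\max_j\sigma_{t+1}^2(j)\le CnN^{0.6},
\]
so $|u_1^\top\xi_{t+1}|\le N^{0.35}$. Using a) again, $|u_1^\top v_t|\le CN^{0.35}$ for $t\ge2T_0$. Finally, the claim in a) with $t_0=t-1$ gives $M_t\ge cnN$, and therefore $\norm{v_t}_2\ge cn\sqrt N$.
\end{proof}

\subsection{Fast randomized iteration}

\subsubsection{Algorithm description}
We use the independent Bernoulli compression described in \cite{LuWang}, with its threshold fixed at $1$. Compute $y_t=Av_t$, and keep every entry of modulus at least $1$. Replace each other entry, independently, by $\sgn y_t(j)$ with probability $|y_t(j)|$, and by $0$ otherwise. The result is $v_{t+1}$. The population is the number of nonzero entries, $M_t=\norm{v_t}_0$.

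We allow $\xi_0=0$ or a \emph{seeded start}. In the latter, the entries of $\xi_0$ are independent. They equal $1$ and $-1$ with probability $n^{-3}/2$ each, and vanish otherwise. The seed is a fraction $O(n^{-2})$ of the plateau.

\subsubsection{Convergence analysis}
Take $W=A_o/\kappa_2$. Assumption~\ref{as:err}a holds, with
\[
 \sigma_{t+1}^2=|y_t|(1-|y_t|)_+,\qquad S_{t+1}=\chi P\sigma_{t+1}^2/\kappa_2 .
\]

\begin{prop}\label{prop:FRI}
FRI satisfies Assumption~\ref{as:err}b with $\beta_r=(1-a)a^r$ for $r\ge1$. Under the conditions stated there,
\begin{equation}\label{eq:MFRI}
 M_t=\kappa_2N\Bigl(\sum_{r=1}^ta^{r-1}\av{g_{t-r}}+o(1)\Bigr).
\end{equation}
With a seeded start, FRI also satisfies Assumption~\ref{as:err}c.
\end{prop}

\begin{proof}
Let $t\le\tau$ and $h_t=A_ov_t=\kappa_2f_t$. Call a site \emph{regular} at time $t$ if it lies in $G$ and satisfies $v_t\in\{0,\pm1\}$ and $|h_t|\le n^{-1/4}$.

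\emph{Step 1: irregular sites contribute negligibly to $\av{1+|v_t|+|h_t|}$.} For $r<b$, the rows of $A_oA^r$ have norm $O(n^{-1/2})$, and $|\xi_s|\le1$. By the inequalities of Hoeffding and Markov, $\av{(|A_oA^r\xi_s|-n^{-1/3})_+}$ is negligible. By \eqref{eq:window}, so is $\av{(|h_t|-\frac12n^{-1/4})_+}$.

Put $o_t=(|v_t|-1)_+$. On $G$ we have $|y_t|\le(1-c)(1+o_t)+|h_t|$, and hence $o_{t+1}\le o_t+(|h_t|-c)_+$. Since $o_0\le|x|$, the quantity $\av{o_t1_G}$ is negligible. On $G$, a value $v_{t+1}\notin\{0,\pm1\}$ requires $o_t+|h_t|>c$. At time $0$ it requires $x\ne0$. Both occur on a negligible fraction of sites. The contribution of $G^c$ is negligible by Cauchy--Schwarz and Lemma~\ref{lem:basic}c.

\emph{Step 2: feedback.} At a regular site, considering $v_t=0$ and $|v_t|=1$ separately gives
\begin{align}
 |y_t|&=a|v_t|+|h_t|+O(n^{-1/4}|v_t|),\label{eq:y}\\
 \sigma_{t+1}^2&=a(1-a)|v_t|+|h_t|+O\bigl(n^{-1/4}(|v_t|+|h_t|)\bigr).\label{eq:sig}
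\end{align}
Suppose $\av{S_s}\le K$ for $s\le t$. Given $\mathcal F_{s-1}$, the entries of $|v_s|$ are independent, with means $|y_{s-1}|$ and variances $\sigma_s^2$. Also $\av{\sigma_s^2}\le C\kappa_2$. By Lemma~\ref{lem:basic}a,
\[
 \bigl\langle\bigl|P(|v_s|-|y_{s-1}|)\bigr|\bigr\rangle\le C(n^{-3}\kappa_2)^{1/2}=o(\kappa_2).
\]
So by \eqref{eq:y}, the vectors $p_s=P|v_s|/\kappa_2$ satisfy
\[
 \av{|p_s-ap_{s-1}-g_{s-1}|}\le o(1)(1+\av{p_{s-1}}).
\]
We have $p_0\approx0$, and $\av{g_s}\le C$ by Lemma~\ref{lem:basic}d. Thus $\av{p_s}\le C$ and $p_t\approx\sum_{r=1}^ta^{r-1}g_{t-r}$. Together with Step 1, this gives \eqref{eq:MFRI}. By \eqref{eq:sig}, $S_{t+1}\approx g_t+a(1-a)p_t$, which is Assumption~\ref{as:err}b.

\emph{Step 3: nondegeneracy.} We repeat Steps 2 and 3 of the proof of Proposition~\ref{prop:spread}. By \eqref{eq:sig}, $\sigma_{t+1}^2\ge c\kappa_2\bar f_t$ at regular sites. So \eqref{eq:reproduce} holds at every site whose neighbors are all regular, which excludes a negligible fraction. By \eqref{eq:PW} and the bounded differences inequality \cite{BLM}, the deviation bound for $Y$ holds with $\epsilon_n=2e^{-cn}$. Hence \eqref{eq:drift} holds with a negligible error term.

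The seed gives $S_0\ge cn^{-2}$, so $Z_0\ge cn^{-2}$ by \eqref{eq:anti} and Lemma~\ref{lem:basic}a. The same lemma shows that $Z_{t+1}-\EE_tZ_{t+1}$ is negligible. As $\gamma Z_0$ is an inverse polynomial, $Z_t$ grows as before, and $1-Z_t$ is negligible after $O(n/\gamma)$ steps.
\end{proof}

Here $\beta=1+a$, so $g_*=2/(\pi(1-a))$. Theorem~\ref{thm:plateau} and \eqref{eq:MFRI} give the plateau $\kappa_2Ng_*/(1-a)$, which is the second formula in \eqref{eq:law}.

\section{The Hubbard model}\label{sec:hubbard}

\subsection{The critical population}
Let $L$ be even and $n=L^2$. Consider
\[
 H=-\sum_{\langle r,r'\rangle,\sigma}\hat c^\dagger_{r\sigma}\hat c_{r'\sigma}+U\sum_r\hat n_{r\uparrow}\hat n_{r\downarrow}
\]
on the periodic $L\times L$ lattice, with $k$ electrons of each spin. Fix $U>0$, $\rho_0>0$ and $0<\delta_0\le1/(18+2U)$. We assume
\begin{equation}\label{eq:setting}
 \rho_0\le\rho:=k/n\le\tfrac12,\qquad\gcd(k,n)=1,\qquad\delta=\delta_0/n .
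\end{equation}
We use plane wave determinants, restricted to a sector of total momentum that contains a ground state $u_1$. We will see that $N=\binom nk^2/n$. With $\Delta=U\rho^2-E/n$, formula \eqref{eq:law} becomes, up to a factor $1+O(1/n)$,
\begin{equation}\label{eq:hubbardlaw}
 M_*(E)=\frac{2U\rho^2(1-\rho)^2}{\pi\Delta(2-\delta_0\Delta)}\,nN\quad\text{(FCIQMC)},
 \qquad
 M_*(E)=\frac{2U^2\rho^2(1-\rho)^2}{\pi\Delta^2}\,\frac Nn\quad\text{(FRI)}.
\end{equation}
Both constants have positive limits as $\delta_0\to0$. Put $M_c=M_*(E_0)$.

\begin{theorem}\label{thm:hubbard}
Assume \eqref{eq:setting}, and consider the two algorithms of Section~\ref{sec:alg}. There is $T_0=n^{O(1)}$ such that, for every polynomial horizon $T\ge2T_0$, each of the following holds with probability $1-o(1)$.
\begin{enumerate}[a)]
\item \emph{The plateau.} Fix a shift $E\in[-5n,E_0]$ and $x\in\mathbb{Z}^N$ with $\norm{x}_2^2\le N/B$. For FCIQMC assume $x\ne0$, and for FRI use a seeded start. Then for all $T_0\le t\le T$,
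\[
 M_t=(1+o(1))M_*(E),\qquad|u_1^\top v_t|=o(\norm{v_t}_2).
\]
\item \emph{Sufficiency.} Fix $q\ge1$. With polynomially many runs of polynomial length at fixed shifts, either algorithm produces a vector $v$ with $v^\top Hv\le(E_0+3n^{-q})\norm{v}_2^2$ and $v\neq0$. The population never exceeds $(1+o(1))M_c$. No knowledge of $E_0$ or $u_1$ is needed.
\item \emph{Necessity.} Fix $\varepsilon\in(0,1)$. Run FCIQMC with $A=I-\delta(H-E_0)$, any nonzero integer start, and any population control with multipliers in a fixed interval $[\mu_-,\mu_+]$. Either $M_t>(1-\varepsilon)M_c$ for some $t\in[T_0,T]$, or $|u_1^\top v_t|\le N^{-1/10}\norm{v_t}_2$ for all $t\in[2T_0,T]$.
\end{enumerate}
\end{theorem}

In c), the matrix $\mu_tA$ has time step $\mu_t\delta$ and shift $E_0+(1-1/\mu_t)/\delta$. By Theorem~\ref{thm:control}a, in the second alternative the average of this shift over $[T_0,T]$ is at most $E_0-cn$. Below the critical population, the shift estimator is therefore wrong even in the energy per lattice site.

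\begin{prop}\label{prop:hubbard}
Under \eqref{eq:setting}, the matrix $A=I-\delta(H-E)$ satisfies Assumption~\ref{as:A}, uniformly for $-5n\le E\le E_0+1$. Moreover, $w=\delta U/n$, $d=k^2(n-k)^2/(n-1)$ and $a=1-\delta_0\Delta$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:hubbard}]
Part c) is Theorem~\ref{thm:control}.

For a), Theorem~\ref{thm:conv}a gives $\tau>T$. The population is then given by Theorem~\ref{thm:plateau} with \eqref{eq:MQMC} or \eqref{eq:MFRI}. The conditional variance of $u_1^\top\xi_s$ is at most $Cn\sqrt{BN}$. Hence $|u_1^\top v_t|\le\sqrt{N/B}+(T+1)N^{1/3}$, while $\norm{v_t}_2^2\ge M_t\ge cN/n$.

For b), we may take $q$ to be an integer. Try the shifts $E=-5n+jn^{-q}$ for $j=0,1,\dots$. For each, use the start of Theorem~\ref{thm:conv}b, and run until $\tau$ or for $n^{q+4}$ steps. Return $v_\tau$ from the first run that reaches $\tau$. By Theorem~\ref{thm:conv}, this run has $E_0<E\le E_0+2n^{-q}$. All but a negligible part of $v_\tau$ lies at energies below $E$. The population bound follows from the upper bound in Theorem~\ref{thm:plateau}, since $M_*(E)\le(1+o(1))M_c$ for every shift used. All these statements fail only with negligible probability, so they hold for all the runs together.
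\end{proof}

\subsection{Verification of the assumptions}

\begin{proof}[Proof of Proposition~\ref{prop:hubbard}]
Identify the momenta with $\Lambda=(\mathbb{Z}/L\mathbb{Z})^2$. A determinant is a pair $(I,J)$ of $k$-subsets of $\Lambda$. The momentum of a set is the sum of its elements, and the sector $\Omega$ fixes the total momentum. A \emph{swap} replaces an element $p$ of a set by a non-element $p+q$; its momentum is $q$. The distance between sets is $|I\setminus I'|$.

Two elements of $\Omega$ are neighbors exactly when they differ by one swap in each spin. The corresponding entry of $H$ is $\pm U/n$. The diagonal entry of $H$ is the kinetic energy plus $Uk^2/n$.

\emph{Averages and typical sites.} Let $\alpha_I(q)=|(I+q)\setminus I|$. This function is even and subadditive, and its mean over $q\in\Lambda$ is $\bar\alpha=k(n-k)/n$. The degree of $(I,J)$ is $\sum_q\alpha_I(q)\alpha_J(q)$.

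Translating one set by $q$ adds $kq$ to its momentum and preserves the degree. Since $\gcd(k,n)=1$, all sectors have the same size and the same mean degree. Moreover, each of $I$ and $J$ is uniformly distributed when $(I,J)$ is uniform in $\Omega$. This gives the stated values of $N$, $d$ and $a$.

One swap changes the degree by $O(n^2)$ and $D_j$ by $O(1/n)$. Apply Azuma's inequality to independent uniform $k$-sets; conditioning on the momentum costs a factor $n$. We obtain $|G^c|\le e^{-c\sqrt n}N$.

\emph{Spectral bounds.} We have $-4n\preceq H\preceq(4+U/2)n$, which gives the bounds on $A$. Tile the lattice by dimers, and place the two-electron dimer ground state on $k$ of them. Hopping between dimers has zero expectation in this state, so
\[
 E_0\le k\bigl(U-\sqrt{U^2+16}\bigr)/2\le-cn .
\]
On $G$ the kinetic energy is $O(n^{3/4})$, and the interaction is positive semidefinite. Therefore $\norm{A_{GG}}_2\le1+n^{-1/4}+\delta E\le1-c$.

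Next, $A_o=-\delta U(\sum_r\hat n_{r\uparrow}\hat n_{r\downarrow}-k^2/n)$. Measure the positions in a plane wave determinant, and condition on the down electrons. The up electrons form a determinantal process of density $k/n$. Their number on the $k$ given positions is thus a sum of independent Bernoulli variables \cite{HKPV}, with mean $k^2/n$. Its fourth central moment is $O(n^2)$. Hence $\norm{A_o^2e_l}_2\le C\delta^2n\le C/n$.

\emph{Degrees.} The upper bound $n^3$ is clear. Put $Q_I(s)=\{q:\alpha_I(q)<s\bar\alpha\}$. By subadditivity, $Q_I(\frac12)$ is disjoint from its translate by a maximizer of $\alpha_I$. So it has at most $n/2$ elements.

If $Q_I(\frac14)$ or $Q_J(\frac14)$ has fewer than $n/4$ elements, then their union has at most $3n/4$. Otherwise, some translate of one meets the other in at least $n/16$ points. Differences of these points lie in $Q_I(\frac12)\cap Q_J(\frac12)$. Then $Q_I(\frac12)\cup Q_J(\frac12)$ has at most $15n/16$ elements. In both cases, the degree is at least $(n/16)(\bar\alpha/4)^2$.

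Let $L_r$ consist of the sites at distance $r$ from a given site in each spin. From a site of $L_r$, all but $O(rn^2)$ moves lead to $L_{r+1}$. A site of $L_{r+1}$ has at most $(r+1)^4$ neighbors in $L_r$.

\emph{Common neighbors.} Let $(I'',J'')$ be a common neighbor of $(I,J)$ and $(I',J')$, where by symmetry $I\ne I'$. If $|I\setminus I'|\ge2$, there are at most $4$ choices of $I''$. The momentum of $J''$ is then fixed, which leaves at most $k$ choices. If $|I\setminus I'|=1$, then $J\ne J'$. There are at most $n$ choices of $I''$, and at most $4$ sets of prescribed momentum adjacent to both $J$ and $J'$. The total is $O(n)$.

\emph{The gap of $P^2$.} Since $\gcd(k,n)=1$, no $k$-set is invariant under a nonzero translation. So every $k$-set admits a swap of every nonzero momentum.

We first show that $(I,J),(I',J)\in\Omega$ with $|I\setminus I'|\le3$ are joined by at most three edges. Distance $1$ is impossible. At distance $2$, the two swaps of $I$ have opposite momenta, and $J$ makes one swap and undoes it. At distance $3$, we have three disjoint swaps of $I$, which may be made in any order. Their momenta $q_1,q_2,q_3$ are nonzero and sum to zero. Choose $p\in J$ with $p'=p-q_1\notin J$, and let $p''=p'-q_2$. If $p''\notin J$, make the swaps $p\to p'$, $p'\to p''$, $p''\to p$. If $p''\in J$, make the swaps $p\to p'$, $p''\to p$, $p'\to p''$. In both cases $J$ returns to itself using the momenta $-q_1,-q_2,-q_3$.

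Now take any $X=(I,J)$ and $X'=(I',J')$ in $\Omega$. At most one edge leads from $X$ to a site $(I_1,J_1)$ whose two momenta are those of $I'$ and $J'$. Choose uniformly random shortest sequences of swaps from $I_1$ to $I'$ and from $J_1$ to $J'$, and perform them in this order. Correct each intermediate set by at most one swap, so that it has the momentum of the endpoints. Consecutive corrected sets are at distance at most $3$. The previous paragraph therefore gives a path in $\Omega$ of length $O(n)$, within bounded distance of the uncorrected sequence.

The rule for the uncorrected sequences is invariant under permutations of $\Lambda$ in each spin. So, summing over all pairs of endpoints, each pair of $k$-sets is visited at most $(2k+1)nN$ times in expectation. Balls of bounded radius have polynomial size. Hence each edge of $\Omega$ is used at most $n^CN$ times in expectation.

It remains to make the lengths even. Fix distinct nonzero $q,q'$. The site $X'$ lies on a triangle if some $p\in I'$ has $p+q,p+q'\notin I'$ and some $r\in J'$ has $r-q,r-q'\notin J'$. The numbers of such $p$ and $r$ have means at least $cn$, and change by $O(1)$ under a swap. By Azuma's inequality, the set $\Omega'$ of sites on triangles has at least $N/2$ elements. For $X'\in\Omega'$, append a triangle if the path has odd length. Cauchy--Schwarz along the paths, taken two edges at a time, gives
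\[
 \av{z^2}-\av{z}^2\le\frac C{N^2}\sum_{X\in\Omega}\sum_{X'\in\Omega'}\bigl(z(X)-z(X')\bigr)^2\le n^C\av{z\,(z-P^2z)} .
\]
This is the required gap.
\end{proof}

\subsection{Comparison with reported computations}
The $4\times4$ example of \cite{LuWang} has $k=5$, $U=4$, $\delta=0.01$ and $E_0=-19.5809$. For these values, \eqref{eq:law} gives $M_c\approx8.5\times10^5$ for FCIQMC and $M_c\approx1.4\times10^4$ for FRI. The converged runs in that paper used populations $1.7\times10^6$ and $3.0\times10^4$, each about twice the predicted value. This is only a check of plausibility. The lattice is small, the implementations differ from those analyzed here, and those runs were not designed to locate a threshold.

In summary, the plateau of FCIQMC is set by the absolute values of the off-diagonal entries, and the plateau of FRI by their squares. On the Hubbard model this separates the two methods by a factor of order $n^2$, and leaves both plateaus within a logarithmic factor of the full dimension. It remains open to treat time steps of order $n^{-2}$ and exact half filling, and to prove the analogue of Theorem~\ref{thm:control} for FRI.

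\end{document}
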